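# A PROOF OF JOHNSON'S ALL PAIRS THEOREM BY WAITING LISTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of Johnson's time bound for the all pairs shortest path problem. For a network with $n$ nodes, $\alpha$ arcs and arbitrary real weights, a deterministic algorithm either detects a negative cycle or finds shortest paths for all pairs. It takes $O(n(n+\alpha))$ operations when weights are added and compared at unit cost, and it uses no heap. This sharper bound is due to Kawarabayashi, Kohara and Masuda, whose algorithm we simplify by replacing its pruning rule with waiting lists. Correctness then follows by one induction on distance, and the running time by a direct count.

# PART I: PROBLEM AND BACKGROUND

## 1. Introduction

Shortest paths between all pairs of nodes can be found faster in sparse networks than in complete ones, even when some arcs are negative. This is the culminating result of Johnson's thesis ([Joh73], Theorems 14.4 and 14.5), and we take it as the main theorem. It states that, for any fixed $k\ge1$, one can detect a negative cycle or else solve the all pairs problem in

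$$O\Big(\min\Big(n^{2+1/k}+n(\alpha+n),\ \ n(\alpha+n)\Big(1+\log\frac{n^2}{\alpha+n}\Big)\Big)\Big) \tag{1.1}$$

operations.

The exponent $1/k$ and the logarithm both come from the heap with which each source selects its next node. But if a shortest path from $u$ to $t$ begins with the arc $(u,v)$, then source $v$ has to select $t$ as well. We let $u$ leave its name with $v$ and wait to be told.

### 1.1 Summary of Results

1. An algorithm using only arrays and linked lists solves the all pairs problem for real weights, or detects a negative cycle, in $O(n(n+\alpha))$ unit-cost operations (Theorem 6.1). The bound (1.1) follows at once (Corollary 6.2). No outside result is used in the proofs.

2. The new element is the following rule (Section 5). *Each reduction of a label places one entry on a waiting list, and an entry is discarded when it is used.* The cost of the rule is evident from its statement. Its correctness does not require different sources to choose among equally short paths in the same way.

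The bound $O(n(n+\alpha))$ and the remaining parts of the algorithm are not new. They are credited in Section 3.

### 1.2 Organization

Section 2 fixes notation and Section 3 reviews earlier work. In Part II, Section 4 removes negative arcs and ties, Section 5 gives and analyzes the algorithm, and Section 6 draws the conclusion. Section 7 compares the proof with its predecessors. Part III lists the references.

## 2. Preliminaries

### 2.1 Networks and Paths

A *network* has nodes $V=\{1,\dots,n\}$, a set $X$ of $\alpha$ arcs without loops or parallel arcs, and a weight $w(u,v)$ for each arc. A *path* may repeat nodes and may have no arcs. Its weight is the sum of the weights of its arcs.

Suppose no cycle is negative. Deleting a cycle from a path then cannot increase its weight. So if $t$ is reachable from $u$, there is a *shortest path* from $u$ to $t$, one of least weight, with at most $n-1$ arcs. We write $\mu(u,t)$ for its weight, and put $\mu(u,t)=\infty$ if $t$ is unreachable. Subpaths of shortest paths are shortest.

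For $t$ reachable from $u$, the nodes nearer to $u$ than $t$ form the set

$$B(u,t)=\{y \mid \mu(u,y)<\mu(u,t)\}.$$

**(2.1) LEMMA.** *If no cycle is negative and $v$ lies on a shortest path from $u$ to $t$, then $B(v,t)\subseteq B(u,t)$.*

*Proof:* For $y\in B(v,t)$ we have
$$\mu(u,y)\le\mu(u,v)+\mu(v,y)<\mu(u,v)+\mu(v,t)=\mu(u,t).\qquad\square$$

### 2.2 Measure of Cost

We count worst case operations on a random access machine. Indexing, assignment, and adding or comparing weights each cost one unit. Subtraction is used for readability and is eliminated in Section 6. Lists of the arcs leaving each node can be built in $O(n+\alpha)$ operations, so we assume them given.

## 3. Earlier Algorithms and Their Interrelations

### 3.1 Independent Sources

Johnson [Joh73, Joh77] solves one single source problem to obtain a function on the nodes which compensates for negative arcs, following Edmonds and Karp [E&K72] and Nemhauser [Nem72]. He then runs Dijkstra's algorithm [Dij59] from every source with a heap of suitably chosen degree. Fibonacci heaps [F&T87] improve the bound to $O(n\alpha+n^2\log n)$. By a more elaborate method which shares work among sources, Pettie [Pet04] obtained $O(n\alpha+n^2\log\log n)$.

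We retain Johnson's treatment of negative arcs, with the iteration of Ford [For56] and Bellman [Bel58], and also Dijkstra's way of updating labels.

### 3.2 Cooperating Sources

Karger, Koller and Phillips [KKP93] run all sources together. Brodnik and Grgurovič [B&G12] advance them in rounds, with each source reading the sorted lists of its neighbors through one pointer per arc. The substance of Lemma 2.1 is in their paper. They need an auxiliary single source computation in each round.

Kawarabayashi and Kohara [K&K26] replace that computation with offers of candidates, which are kept on stacks and passed on to neighbors. Their bound is $O((n+\alpha)^2)$. Kawarabayashi, Kohara and Masuda [KKM26] reach $O(n(n+\alpha))$ by pruning the offers according to the first and last arcs of canonical shortest paths. Cantone and Savino [C&S26] refine that method.

The closest work is [KKM26]. The rounds, the pointers, the test for accepting an offer, the stack discipline, the recording of second nodes, and the breaking of ties by arc count and node number all appear there. We change the rule which decides to whom an accepted offer is passed on.

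# PART II: THE ALL PAIRS ALGORITHM

## 4. Removing Negative Arcs and Ties

**(4.1) ALGORITHM H: Node Function**

```
(1) [Initialize]  h(v) := 0 for all v;
(2) [Replace]     repeat n-1 times
                    for each (u,v) ∈ X do
                      h(v) := min(h(v), h(u)+w(u,v));
(3) [Check]       if h(v) > h(u)+w(u,v) for some (u,v) ∈ X
                    then report "failure"
```

**(4.2) LEMMA.** *Algorithm H reports "failure" if and only if there is a negative cycle.*

*Proof:* If Step (3) is passed, summing $w(u,v)\ge h(v)-h(u)$ around a cycle shows that the cycle is not negative.

Conversely, $h(v)$ is always the weight of some path ending at $v$. After $i$ passes it is at most the weight of every such path with at most $i$ arcs. If no cycle is negative, the final $h(v)$ is therefore the least weight of any path ending at $v$. In particular, $h(v)\le h(u)+w(u,v)$ for every arc. □

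Call a network *separated* if its arc weights are positive and, for each $u$, different nodes reachable from $u$ have different distances from $u$. There may still be many shortest paths between one pair of nodes.

When Algorithm H succeeds, give each arc the weight

$$\hat w(u,v)=\big(w(u,v)+h(u)-h(v),\ \ n+v-u\big).$$

These pairs are added by components and compared lexicographically. Section 2.1 applies to such weights without change.

**(4.3) LEMMA.** *Under $\hat w$ the network is separated, and every shortest path under $\hat w$ is a shortest path under $w$.*

*Proof:* The first component of $\hat w$ is nonnegative and the second is positive. A path $p$ from $u$ to $t$ with $j$ arcs has weight

$$\big(w(p)+h(u)-h(t),\ \ jn+t-u\big). \tag{4.4}$$

For fixed $u$, the second component, taken modulo $n$, determines $t$. For fixed $u$ and $t$, the first component differs from $w(p)$ by a constant. □

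## 5. The Waiting List Algorithm

Throughout this section the network is separated, and $w$, $\mu$ and $B$ refer to its weights.

### 5.1 Statement of the Algorithm

Each source $u$ keeps a list $L_u$ of all the nodes. An initial segment $S_u$ holds the nodes which $u$ has *scanned*, in the order of scanning. The first node after this segment is $\mathrm{front}(u)$. The rest of the list need not be sorted.

For each pair $(u,t)$ we keep

- a *label* $d(u,t)$, the weight of the best path found so far from $u$ to $t$;
- the second node $f(u,t)$ of that path;
- a *waiting list* $W(u,t)$ of sources to be told when $u$ next moves $t$ to its front.

**(5.1) ALGORITHM WL: All Pairs in a Separated Network**

```
(1) [Initialize]
      d(u,t) := 0 if t = u,  w(u,t) if (u,t) ∈ X,  ∞ otherwise;
      f(u,t) := t and W(u,t) := empty, for all u, t;
      L_u := a list of V with u first, and S_u := {u}, for all u;

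(2) for k := 1 until n-1 do
      (2a) [Select]
           for each (u,v) ∈ X do
             offer(u, first node of L_v which is not in S_u);
      (2b) [Scan]
           for each u ∈ V do
             x := front(u);  add x to S_u;
             for each (x,t) ∈ X do
               if d(u,x)+w(x,t) < d(u,t) then
                 d(u,t) := d(u,x)+w(x,t);
                 f(u,t) := f(u,x);
                 add u to W(f(u,t), t)

procedure offer(u,t);
      if t ∉ S_u and d(u,t) < d(u,front(u)) then
        move t in L_u to just before front(u);
        while W(u,t) is not empty do
          remove an entry s from W(u,t);  offer(s,t)
```

Iteration $k$ of Step (2) is *round $k$*. Step (1) is round $0$, in which each source scans itself. Step (2a) terminates, because each recursive call consumes a waiting list entry and that step creates none.

Labels never increase, and every assignment preserves the following property.

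**(5.2)** *For $t\ne u$, a finite label $d(u,t)$ is the weight of a path from $u$ to $t$ whose second node is $f(u,t)$.*

Thus $d\ge\mu$ at all times. A label equal to $\mu$ is *exact*, and it never changes again.

For an illustration, take the weights
$$w(a,b)=w(b,a)=w(t,y)=1,\qquad w(b,t)=3,\qquad w(b,y)=5,$$
with $L_a=(a,b,y,t)$ and $L_b=(b,a,y,t)$. In round 1, source $a$ scans $b$ and joins $W(b,t)$ and $W(b,y)$. If the arc $(a,b)$ is treated first in round 2, it offers $a$ the wrong node, $y$. Later in that round the arc $(b,t)$ causes $b$ to move $t$, and the waiting list passes $t$ on to $a$.

### 5.2 Correctness

**(5.3) LEMMA.** *If $v$ moves $t$ when $d(v,t)$ is exact, then every node which afterwards overtakes $t$ in $L_v$ belongs to $B(v,t)$.*

*Proof:* The move makes $t$ the front. A node can then overtake $t$ only by having a smaller label than the current front, which is $t$ or a node that overtook $t$ earlier. Since labels never increase, each overtaking node in turn has a label less than $\mu(v,t)$. Its distance from $v$ is at most its label. □

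**(5.4) THEOREM.** *In a separated network, if $t$ is reachable from $u$, then $u$ scans $t$ in round $|B(u,t)|$, and $d(u,t)$ is exact at that time.*

*Proof:* We use induction on $\mu(u,t)$ over the finitely many reachable pairs. Step (1) settles the case $t=u$. Let $t\ne u$ and $k=|B(u,t)|$, and consider Step (2a) of round $k$.

*One offer suffices.* By separation, the sets $B(u,y)$ for $y\in B(u,t)$ have sizes $0,\dots,k-1$. So $S_u=B(u,t)$ by induction. This set contains the predecessor of $t$ on a shortest path, which was scanned with an exact label. Hence $d(u,t)$ is exact, and every other node outside $S_u$ has a greater label. If $t$ is offered to $u$ during this step, it is therefore the front when the step ends, as required.

*The second node finds $t$.* Let $v=f(u,t)$. By (5.2), the arc $(u,v)$ begins a shortest path to $t$. Thus $\mu(v,t)<\mu(u,t)$, and Lemma 2.1 gives $B(v,t)\subseteq S_u$. By induction, $v$ scans $t$ in round $k$ or earlier, and scans only members of $B(v,t)$ before it.

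Let $y$ be the node offered to $u$ when the arc $(u,v)$ is treated. If $y=t$ we are done. Otherwise $y$ is ahead of $t$ in $L_v$ at this moment, and $y\notin B(v,t)$. So $v$ has not scanned $y$, and will scan $t$ first. It follows that $v$ moves $t$ later in this same step. The first such move offers $t$ to $u$, provided that $u$ is now in $W(v,t)$.

*Source $u$ is still waiting.* Since $t$ is not first in $L_v$, we have $v\ne t$, so $f(u,t)$ was assigned in Step (2b). At the last such assignment, $u$ was scanning some node $x$ and joined $W(v,t)$. By (5.2) there is a shortest path $(u,v,\dots,x,t)$, where possibly $x=v$.

Lemma 2.1 gives $|B(v,x)|\le|B(u,x)|$. By induction, $v$ scanned $x$, with an exact label, no later than the round in which $u$ did. So $d(v,t)$ has been exact in every execution of Step (2a) since $u$ joined $W(v,t)$.

Only a move of $t$ by $v$ can remove that entry. Had such a move already occurred, the unscanned node $y$ would have overtaken $t$ afterwards. Lemma 5.3 would then give $y\in B(v,t)$, which is false. □

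Labels of unreachable pairs remain infinite by (5.2). Hence $d=\mu$ at termination. For $t$ reachable from $u$, the sequence $u,\ f(u,t),\ f(f(u,t),t),\dots$ traces a shortest path to $t$, since each step lowers the remaining distance by the positive weight of the arc taken.

### 5.3 Running Time

**(5.5) THEOREM.** *Algorithm WL runs in $O(n(n+\alpha))$ operations.*

*Proof:* Keep $L_u$ doubly linked in arrays indexed by node, with a pointer to its front and a flag for membership in $S_u$. Step (1) costs $O(n^2)$, and an offer costs a constant apart from the offers it calls.

Each source scans each node once. So Step (2b) makes at most $n\alpha$ tests in all, creates at most $n\alpha$ waiting list entries, and costs $O(n^2+n\alpha)$. Step (2a) makes at most $n\alpha$ offers directly. Every other offer consumes an entry, so there are at most $2n\alpha$ offers.

It remains to find, for each arc $(u,v)$, the first node of $L_v$ outside $S_u$. In round $k$ the search passes over at most $|S_u|=k$ nodes. These lie in the first $k$ places of $L_v$, which never change again, and they remain in $S_u$. The next search can therefore resume after the last node passed over. All the searches for one arc cost $O(n)$. □

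## 6. Unrestricted Networks

**(6.1) THEOREM.** *There is a deterministic algorithm which, for any network with real weights, reports "failure" if there is a negative cycle and otherwise finds shortest paths and their weights for all pairs. It takes $O(n(n+\alpha))$ operations, and applies only additions and comparisons to the weights.*

*Proof:* Run Algorithm H, at a cost of $O(n(n+\alpha))$. If it succeeds, run Algorithm WL with the weights $\hat w$. The result and the bound follow from Lemmas 4.2 and 4.3 and Theorems 5.4 and 5.5. The paths are represented by $f$.

To avoid subtraction, store the original path weight $w(p)$ in place of the first component of (4.4). Algorithm WL compares only paths with a common source. If two such paths $p$ and $q$ end at $t$ and $y$, their first components compare as $w(p)+h(y)$ does with $w(q)+h(t)$. The values stored at termination are the shortest path weights under $w$. □

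**(6.2) COROLLARY** (Johnson [Joh73]). *For any network with real weights, a negative cycle can be detected, or else the all pairs problem solved, within the bound (1.1).*

*Proof:* Since $\alpha+n\le n^2$, both arguments of the minimum in (1.1) are at least $n(n+\alpha)$. □

The proof of Theorem 5.4 uses only the latest entry made by $u$ for $t$. If the waiting lists are doubly linked and any earlier entry is deleted when a new one is made, storage is $O(n^2)$.

## 7. The Proofs Compared

The classical proof, the proof in [KKM26] and the present one all begin with a node function, and all update labels as Dijkstra does. They differ in how the next node is selected.

The classical proof needs a priority queue. For a heap this means two procedures for restoring order, an analysis of each, and a choice of degree which balances their costs. Fibonacci heaps need an amortized analysis and a bound on ranks instead. The present proof needs none of these and has no parameter to choose, yet it gives a sharper bound. The price is Lemmas 2.1 and 5.3, the last two steps in the proof of Theorem 5.4, and the count in Theorem 5.5. A reader who takes the heap bounds for granted will still find the classical argument shorter.

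In [KKM26], when $v$ accepts $t$, it looks up its own predecessor $x$ of $t$. It then reports to a permanent list of the sources whose chosen path to $x$ has second node $v$. This creates two obligations.

1. The sources must agree on their paths. The proof there defines canonical paths closed under taking subpaths, breaks ties between predecessors in each label update, and carries the agreement of two path matrices through the induction (their Lemmas 5 and 6). Here the source chooses where to wait, and any shortest path will serve. Canonical paths and the predecessor matrix are not needed.

2. The repeated readings of the permanent lists must be bounded. They are charged to pairs of a source and an arc, and the list lengths are then summed (their Lemma 7 and the calculation after it). Here each entry is read at most once. All that remains of that argument is the ordering of the stack, which is Lemma 5.3.

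# PART III

## 8. References

[Bel58] Bellman, R. E., "On a Routing Problem," *Quart. Appl. Math.* 16, 87-90 (1958).

[B&G12] Brodnik, A., and Grgurovič, M., "Speeding Up Shortest Path Algorithms," arXiv:1212.6327 (2012).

[C&S26] Cantone, D., and Savino, S., "Essential-Edge-Sensitive Algorithms for All-Pairs Shortest Paths in the Path-Comparison Model," arXiv:2612.38045 (2026).

[Dij59] Dijkstra, E. W., "A Note on Two Problems in Connexion with Graphs," *Numer. Math.* 1, 269-271 (1959).

[E&K72] Edmonds, J., and Karp, R. M., "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," *J. ACM* 19, 248-264 (1972).

[For56] Ford, L. R., Jr., *Network Flow Theory*, The Rand Corporation, P-923 (1956).

[F&T87] Fredman, M. L., and Tarjan, R. E., "Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms," *J. ACM* 34, 596-615 (1987).

[Joh73] Johnson, D. B., *Algorithms for Shortest Paths*, Ph.D. Thesis, TR 73-169, Cornell Univ. (1973).

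[Joh77] Johnson, D. B., "Efficient Algorithms for Shortest Paths in Sparse Networks," *J. ACM* 24, 1-13 (1977).

[KKP93] Karger, D. R., Koller, D., and Phillips, S. J., "Finding the Hidden Path: Time Bounds for All-Pairs Shortest Paths," *SIAM J. Comput.* 22, 1199-1217 (1993).

[K&K26] Kawarabayashi, K., and Kohara, Y., "Report-and-Run: A Simple Optimal Algorithm for All-Pairs Shortest Paths in Sparse Graphs," arXiv:2612.03886 (2026).

[KKM26] Kawarabayashi, K., Kohara, Y., and Masuda, T., "Pruned Report-and-Run: An Optimal APSP Algorithm under the Path-Comparison Model," arXiv:2612.10885 (2026).

[Nem72] Nemhauser, G. L., "A Generalized Permanent Label Setting Algorithm for the Shortest Path between Specified Nodes," *J. Math. Anal. Appl.* 38, 328-334 (1972).

[Pet04] Pettie, S., "A New Approach to All-Pairs Shortest Paths on Real-Weighted Graphs," *Theoret. Comput. Sci.* 312, 47-74 (2004).
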